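# The Optimal Number of Measurements for Intermediate Layer Optimization at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of compressed sensing with a Lipschitz generator whose intermediate layers may deviate within $\ell_1$ balls. This is the model behind Intermediate Layer Optimization (ILO). For one intermediate layer of width $p$, we remove a factor $\sqrt p/K$ from the additive error in the theorem of Daras, Dean, Jalal and Dimakis, where $K$ is the normalized radius of the ball. We also lower their approximation factor to $1+\varepsilon$ and their term $K^2\log p$ to $K^2\log(ep/K^2)$. Our bound extends to any number of layers with nondecreasing widths and arbitrary radii, and its constants do not depend on the depth. Outside a degenerate parameter range we prove a matching lower bound, which holds even for adaptive, noiseless measurements.

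## 1 Introduction

We consider the recovery of a signal from a few linear measurements, with a pre-trained generator as the prior. The CSGM framework (Bora et al., 2017) fits the measurements over the range of the generator, so its accuracy is limited by the distance from the signal to that range. Dhar et al. (2018) enlarged the range by adding sparse vectors to the output. Daras et al. (2021) moved the deviations inside the network. Their method, ILO, splits the generator into an $L_1$-Lipschitz map $G_1:\mathbb R^k\to\mathbb R^p$ and an $L_2$-Lipschitz map $G_2:\mathbb R^p\to\mathbb R^n$, and searches over

$$S=G_2\big(G_1(B_2^k(r_1))\oplus B_1^p(r_2)\big).$$

Here $B_q^p(r)$ is the $\ell_q$ ball of radius $r$ in $\mathbb R^p$, and $\oplus$ is the Minkowski sum.

Their main theorem takes $r_2=K\delta/L_2$ with $K\le\sqrt p$. From order $(1-\gamma)^{-2}\big(k\log\frac{L_1L_2r_1}{\delta}+K^2\log p\big)$ Gaussian measurements, the best fit $\hat x\in S$ satisfies, with high probability,

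$$\|x-\hat x\|\le\Big(1+\frac4\gamma\Big)\operatorname{dist}(x,S)+\delta\,\frac{\log (4K)}{\gamma}\,\frac{\sqrt p}{K}\log\frac{\sqrt p}{K}.\tag{1}$$

We read each logarithm in this result as at least one.

The width appears only logarithmically in the measurement count, but polynomially in the error. Fix $\rho=L_2r_2$ and a target accuracy $\Delta$. The last term of (1) is at least $\rho\sqrt p/K^2$, so the theorem asks for at least order $(\rho/\Delta)\sqrt p\log p$ measurements. Moreover, it covers one split, whereas ILO is run with several in practice, and it comes with no lower bound. We address all three points.

### 1.1 Our Contributions

1. For one split, we prove that the same estimator has error $(1+\varepsilon)\operatorname{dist}(x,S)+\varepsilon\delta$, where $\varepsilon=1-\gamma$, with $K^2\log(ep/K^2)$ in place of $K^2\log p$. At fixed radius and accuracy, the dependence of the sample bound on the width falls from $\sqrt p\log p$ to $\log p$.
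2. We prove this guarantee for any number of splits and all radii, with no loss in the constants (Theorem 1).
3. We show that the resulting count is optimal up to constants among all linear measurement schemes, including adaptive ones (Theorem 2).
4. When the layers are wide, we show that the cost of the deviations must be paid even for signals lying exactly in $S$ (Theorem 3).

## 2 Algorithm

### 2.1 Setting

Let $G=G_{d+1}\circ\dots\circ G_1$, where $G_j:\mathbb R^{p_{j-1}}\to\mathbb R^{p_j}$ is $L_j$-Lipschitz, $p_0=k$ and $p_{d+1}=n$. We assume that

$$k\le p_1\le\dots\le p_d .$$

The output dimension $n$ is unrestricted. Given positive radii $r_1,\dots,r_{d+1}$, put

$$T_0=B_2^k(r_1),\qquad T_j=G_j(T_{j-1})\oplus B_1^{p_j}(r_{j+1})\quad(1\le j\le d),\qquad S=G_{d+1}(T_d).$$

We call the compact set $S$ the *extended range*. The case $d=1$ is the set in the introduction.

We observe $y=Ax+\eta$, with $A\in\mathbb R^{m\times n}$. The signal $x\in\mathbb R^n$ is fixed before $A$ is drawn, and the noise $\eta$ may depend on $A$. Unmarked norms are Euclidean. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

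### 2.2 Approach

We analyze any $\hat x\in S$ that fits the measurements to within a tolerance $\xi\ge0$:

$$\|A\hat x-y\|\le\min_{x'\in S}\|Ax'-y\|+\xi.\tag{2}$$

For $d=1$, $\eta=0$ and $\xi=0$, this is the estimator in (1). ILO approaches this nonconvex problem by projected gradient descent, one layer at a time. Like Daras et al., we make no claim that the descent reaches a small $\xi$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Recovery rests on the following condition of Bora et al. (2017).

**Definition 1 (S-REC).** A matrix $A$ satisfies S-REC$(S,\gamma,\delta)$ if $\|A(x_1-x_2)\|\ge\gamma\|x_1-x_2\|-\delta$ for all $x_1,x_2\in S$.

Fix an accuracy $\delta>0$. We measure each radius by its largest possible effect on the output:

$$R=r_1L_1\cdots L_{d+1},\qquad K_j=\frac{r_{j+1}L_{j+1}\cdots L_{d+1}}{\delta},\qquad \mathbf K=(K_1,\dots,K_d),\qquad K=\sum_jK_j .$$

For $u\ge0$ let

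$$\ell_p(u)=\log\Big(e+\frac p{1+u}\Big),\qquad \varphi_p(u)=u\sqrt{\ell_p(u)} .$$

Sort the layers $1,\dots,d$ into *width classes* $\mathcal J_i=\{j:2^i\le p_j<2^{i+1}\}$, $i\ge0$. For $\mathbf u=(u_1,\dots,u_d)$ define

$$a_i(\mathbf u)=\sum_{j\in\mathcal J_i}\varphi_{p_j}(u_j),\qquad \Phi(\mathbf u)=\sum_{i\ge0}2^i\log\big(1+2^{-i}a_i(\mathbf u)\big).$$

**Definition 2 (Deviation cost).** The deviation cost $D$ is the unique positive solution of $\Phi(\sqrt D\,\mathbf K)=D$. We set

$$M=k\log(e+R/\delta)+D .$$

In the main cases of interest, $D$ has a closed form.

**Lemma 1.** Let $W=\sum_jK_j\sqrt{\ell_{p_j}(KK_j)}$. Then

$$\min\{W^2/16,\;p_1/2\}\le D\le W^2 .$$

For $d=1$ and $p=p_1$,

$$D\asymp\begin{cases}K^2\log(ep/K^2),&1\le K\le\sqrt p,\\ p\log(eK^2/p),&K\ge\sqrt p .\end{cases}$$

### 3.2 Intermediate Layer Optimization at Any Depth

**Theorem 1.** Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, let $0<\varepsilon\le1$, and suppose that

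$$m\ge C\varepsilon^{-2}M .$$

Fix $x\in\mathbb R^n$. With probability at least $1-e^{-c\varepsilon^2m}$, the matrix $A$ satisfies S-REC$(S,1-\varepsilon,\varepsilon\delta)$, and every $\hat x$ as in (2) obeys

$$\|x-\hat x\|\le(1+\varepsilon)\operatorname{dist}(x,S)+\varepsilon\delta+3\|\eta\|+2\xi .\tag{3}$$

The same holds if the rows of $\sqrt mA$ are independent, isotropic and sub-Gaussian. The constants then depend only on the sub-Gaussian norm.

To interpret $D$, think of $\varphi_p(u)$ as the cost of one $\ell_1$ ball of radius $u$. Costs add along the network. Once the total within a width class exceeds the width, those layers have no unused dimensions left, and larger radii cost only logarithmically more.

**Remark 1 (One split).** Take $d=1$, $1\le K\le\sqrt p$ and $\varepsilon=1-\gamma$. Theorem 1 uses no more measurements than (1), up to a constant, and its failure probability has the same form. The factor $1+4/\gamma$ becomes $2-\gamma$, and the additive error becomes $(1-\gamma)\delta$.

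**Remark 2 (Many splits).** Spread a budget $K$ evenly over $d$ layers of width $p$. Then

$$D\le K^2\log\Big(e+\frac{p}{1+K^2/d}\Big)\le K^2\log(e+p),$$

whatever the depth. Composing Maurey nets layer by layer would require accuracy $\delta/d$ in each layer, and would give $dK^2\log p$.

**Remark 3 (Arbitrary widths).** If the widths are not monotone, Theorem 1 still holds with $W^2$ in place of $D$. See the end of Section 5.4.

### 3.3 Matching Lower Bounds

A *scheme* knows the generator and makes $m$ linear measurements of $x$. Each measurement may depend on the earlier answers and on private randomness, and all answers are exact. The scheme then outputs any $\hat x\in\mathbb R^n$. We require only that these choices be measurable.

A generator is *admissible* if it has the dimensions and Lipschitz bounds of Section 2.1. Put

$$\Lambda=\sum_{i:\,\mathcal J_i\ne\emptyset}(i+1)\le\min\{d,\log_2(2p_d)\}\cdot\log_2(2p_d).$$

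**Theorem 2.** Suppose that $M\ge C(k+\Lambda)$. Let $\alpha\ge1$ and

$$1\le m\le\min\Big\{\frac{cM}{\log(2\alpha)},\ \frac n2\Big\}.$$

There is an admissible generator such that, for every scheme with $m$ measurements, some $x\in\mathbb R^n$ satisfies

$$\mathbb P\big(\|x-\hat x\|>\alpha\operatorname{dist}(x,S)+\delta\big)\ge3/4 .$$

Thus, for each fixed $\alpha>1$, the worst-case sample complexity is $\Theta(\min\{M,n\})$. For one split, the hypothesis on $M$ holds as soon as $K$ and $R/\delta$ exceed an absolute constant. The latent term $k\log(R/\delta)$ was already known to be necessary for non-adaptive schemes (Kamath et al., 2019; Liu and Scarlett, 2020). The point of Theorem 2 is the term $D$.

The hard signals in Theorem 2 may lie slightly outside $S$. For wide layers we can place them inside $S$.

**Theorem 3.** Suppose that $\Lambda\le m\le c\min\{D,p_1,n\}$. There is an admissible generator such that, for every scheme with $m$ measurements, some $x\in S$ satisfies $\mathbb P(\|x-\hat x\|>\delta)\ge3/4$.

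In this regime, no increase in the approximation factor can reduce the cost of the deviations.

**Remark 4 (Hidden layers versus pixels).** The unit $\ell_1$ ball itself can be recovered to error $O\big(\sqrt{\log\log(p/m)/m}\big)$ from $m\ll p$ adaptive measurements (Kunsch et al., 2023). Theorem 3 shows that this gain from adaptivity can vanish once a Lipschitz map follows the ball. In particular, the theorem cannot be proved by taking $G_2$ to be the identity.

### 3.4 Sketch of the Proofs

For the upper bound, we cover sets by pieces of small Gaussian width. The price of a cover is the logarithm of the number of pieces plus their largest width. The least price does not increase under contractions, and it is subadditive under Minkowski sums. Both statements hold with constant one, so they can be iterated through any depth. We pass to an ordinary net only once, at the output.

For the lower bounds, we show that a contraction can map $B_1^p(u)$ over a solid cube of constant side and dimension about $\varphi_p(u)$, provided $\sqrt{\log p}\lesssim u\lesssim p$. Consecutive layers pool their radii until they can fill such a cube, which is then stored in coordinates that later layers only copy. The extended range therefore contains a box whose log-volume is governed by $\Phi$. A last contraction turns the box into a Euclidean ball, or a net of one, where adaptivity does not help.

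**Related Work.** The closest result is the theorem of Daras et al. (2021). Zheng et al. (2025) use the same Maurey estimate for a single split in a diffusion model. Gunn et al. (2022) train generators for use with ILO, and Uelwer et al. (2022) apply ILO to phase retrieval. For generators without deviations, Adcock et al. (2023) treat general sampling models, and Scott et al. (2026) obtain exact recovery for specific architectures by counting linear pieces. We know of no earlier lower bound for intermediate deviations, and no sharp bound for several splits.

Several of our tools have precedents. The entropy of one $\ell_1$ ball is due to Schütt (1984), and for $d=1$ our upper bound needs only standard Gaussian process tools. Our covering functional is modeled on the logarithm of the Wills functional. Mourtada (2023) proved that the latter decreases under contractions, and described it through local widths and covering numbers. Mapping a Cantor-type set onto a solid body is an idea found in Bates (1997) and Keleti et al. (2014); we need a version with dimension-free constants. Sending a separated latent set to a hard family of signals follows Kamath et al. (2019). The Gaussian argument in Lemma 8 is classical (Heinrich, 1992).

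## 4 Conclusions and Future Work

The quantity $M$ gives the worst-case sample complexity of the extended range at every depth, and least squares with Gaussian measurements attains it. We have not determined the optimal dependence on $\varepsilon$, the answer when $M\lesssim k+\Lambda$, or the exact effect of a narrow layer that follows a wide one. Our hard generators are general Lipschitz maps, so particular trained networks may need fewer measurements. We also leave open the convergence of the ILO iteration.

## 5 Appendix

### 5.1 Notation and Standard Facts

For a nonempty bounded set $V\subset\mathbb R^p$, let $w(V)=\mathbb E\sup_{v\in V}\langle g,v\rangle$, where $g$ is standard Gaussian. This width is monotone, additive under $\oplus$, and invariant under translations and reflections. Also $w(B_2^p(r))\le r\sqrt p$.

We use the following facts. The first three can be found in Vershynin (2018, Chapters 4 and 7).

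- **(F1)** The ball $B_2^p(r)$ contains a $t$-net of size at most $(1+2r/t)^p$, and a $t$-separated set of size at least $(r/t)^p$.
- **(F2)** (Sudakov–Fernique.) If $F$ is 1-Lipschitz, then $w(F(V))\le w(V)$.
- **(F3)** (Sudakov.) The set $V$ is covered by at most $\exp(Cw(V)^2/t^2)$ balls of radius $t$.
- **(F4)** (Liaw et al., 2017.) For $A$ as in Theorem 1 and $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in V}\big|\|Av\|-\|v\|\big|\le \frac C{\sqrt m}\Big(w(V)+t\sup_{v\in V}\|v\|\Big).$$
Here $C$ depends only on the sub-Gaussian norm.
- **(F5)** (Kirszbraun, 1934.) A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
- **(F6)** (Kashin, 1977.) There is a subspace $E\subset\mathbb R^N$ of dimension $\lfloor N/2\rfloor$ on which $\|v\|_1\ge c\sqrt N\|v\|$. By comparing support functions, the orthogonal projection of $[-1,1]^N$ onto $E$ contains the ball of radius $c\sqrt N$ in $E$.

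**Normalization.** Call a generator *normalized* if all its layers are 1-Lipschitz. Given $h>0$, put $\mu_j=(\sqrt h/\delta)L_{j+1}\cdots L_{d+1}$ for $0\le j\le d+1$, and replace $G_j$ by $v\mapsto\mu_jG_j(v/\mu_{j-1})$. The new generator is normalized. With latent radius $\sqrt hR/\delta$ and deviation radii $\sqrt h\,\mathbf K$, its extended range is $(\sqrt h/\delta)S$. This operation is invertible, so we may also construct examples in normalized form.

**Scaling.** Since $\ell_p\ge1$, for $t\ge1$ we have

$$\ell_p(tu)\le\ell_p(u)\le\ell_p(tu)+\log t\le t\,\ell_p(tu),\qquad\text{so}\qquad \sqrt t\,\varphi_p(u)\le\varphi_p(tu)\le t\,\varphi_p(u).\tag{4}$$

It follows that $\Phi(s\mathbf K)$ is continuous and increasing in $s>0$, and that $\Phi(s\mathbf K)/s$ is positive and nonincreasing. Hence $D$ is well defined, and

$$\Phi(\sqrt h\,\mathbf K)\le\sqrt{hD}\quad(h\ge D),\qquad \Phi(\sqrt h\,\mathbf K)\ge\sqrt{hD}\quad(h\le D).\tag{5}$$

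### 5.2 Covering the Extended Range

For nonempty bounded $V$, define

$$\Gamma(V)=\inf\Big\{\log N+\max_{s\le N}w(V_s)\;:\;V\subseteq V_1\cup\dots\cup V_N\Big\},$$

where the pieces $V_s$ are nonempty and bounded.

**Lemma 2.** Let $V,V'\subset\mathbb R^p$.

- (a) $\Gamma(F(V))\le\Gamma(V)$ for every 1-Lipschitz $F$.
- (b) $\Gamma(V\oplus V')\le\Gamma(V)+\Gamma(V')$.
- (c) $\Gamma(B_1^p(u))\le8\varphi_p(u)$.
- (d) $\Gamma(tV)\le\Gamma(V)+Cp\log(et)$ for $t\ge1$.

*Proof.* For (a), apply (F2) to each piece. For (b), take all pairwise sums of pieces.

(c) For an integer $s\ge1$, let $U_s=B_1^p(1)\cap B_\infty^p(1/s)$. For $v\in U_s$ and $t\ge0$,

$$\langle g,v\rangle\le t+\frac1s\sum_i(|g_i|-t)_+ .$$

We have $\mathbb E(|g_i|-t)_+\le e^{-t^2/2}$. Taking $t=\sqrt{2\log(1+p/s)}$ gives $w(U_s)\le1+\sqrt{2\log(1+p/s)}$.

Put $\ell=\ell_p(u)$, $s=\lfloor u/\ell\rfloor$ and $s'=\max\{s,1\}$. Then $p\le(1+u)e^\ell\le3s'\ell e^\ell$, so

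$$1+2p/s'\le7\ell e^\ell\le e^{3\ell},\qquad w(U_{s'})\le4\sqrt\ell .$$

If $s=0$, use the single piece $B_1^p(u)=uU_1$.

If $s\ge1$, round each coordinate toward zero to a multiple of $1/s$. This covers $B_1^p(1)$ by translates of $U_s$, indexed by the integer vectors of $\ell_1$ norm at most $s$. Their number is at most

$$\binom{2p+s}{s}\le\big(e(1+2p/s)\big)^s\le e^{4s\ell}\le e^{4u}.$$

After dilation by $u$, the price of this cover is at most $4u+4u\sqrt\ell\le 8\varphi_p(u)$.

(d) Take a cover of $V$ by $N$ pieces of width at most $\omega$, where $\omega>0$. By (F3), each piece is covered by $e^{Cp}$ balls of radius $\omega/\sqrt p$. After dilation by $t$, each of these balls is covered by

$$(1+2t\omega/p)^p\le(2t)^pe^{\omega}$$

balls of radius $\sqrt p$, which have width at most $p$. Hence $\Gamma(tV)\le\log N+\omega+Cp+p\log(2t)+p$. Take the infimum over covers. ∎

**Lemma 3.** A normalized generator with latent set $T_0$ and deviation radii $\mathbf u$ satisfies

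$$\Gamma(S)\le\Gamma(T_0)+C\Phi(\mathbf u).$$

*Proof.* Since the widths are nondecreasing, each nonempty class $\mathcal J_i$ is an interval $\{j_0,\dots,j_1\}$. Put $P=2^i$, $a=a_i(\mathbf u)$, $V=T_{j_0-1}$ and $V'=T_{j_1}$. We claim that

$$\Gamma(V')\le\Gamma(V)+CP\log(1+a/P).\tag{6}$$

Parts (a)–(c) of Lemma 2 give $\Gamma(V')\le\Gamma(V)+8a$. This proves (6) when $a\le P$.

When $a>P$, put $t=(a/P)^2$. The set $V'/t$ is obtained from $V/t$ through the 1-Lipschitz layers $v\mapsto G_j(tv)/t$, with radii $u_j/t$. By parts (a)–(c) and (4),

$$\Gamma(V'/t)\le\Gamma(V/t)+8a/\sqrt t\le\Gamma(V)+8P .$$

The set $V'$ lies in dimension less than $2P$, so part (d) gives (6).

Sum (6) over the classes and apply part (a) to $G_{d+1}$. ∎

### 5.3 S-REC

**Lemma 4.** Let $h\ge M$, fix $x\in\mathbb R^n$, and put $S'=S\cup\{x\}$. With probability at least $1-e^{-h}$,

$$\big|\|Av\|-\|v\|\big|\le C\sqrt{h/m}\,(\|v\|+\delta)\qquad\text{for all }v\in S'-S' .$$

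*Proof.* Normalize with parameter $h$, and cover the latent ball by balls of radius $\sqrt h$. Since $h\ge M\ge k$,

$$\Gamma\big(B_2^k(\sqrt hR/\delta)\big)\le k\log(1+2R/\delta)+\sqrt{hk}\le3h .$$

Lemma 3 and (5) now give $\Gamma\big((\sqrt h/\delta)S\big)\le Ch$. So $S$ is covered by $e^{Ch}$ pieces of width at most $C\delta\sqrt h$.

By (F3), each piece splits into $e^{Ch}$ subsets of diameter at most $\delta$. Add the piece $\{x\}$ and take pairwise differences. This covers $S'-S'$ by at most $e^{C_1h}$ sets, each of width at most $C\delta\sqrt h$ and diameter at most $2\delta$.

Apply (F4) to each of these sets with $t^2=(C_1+2)h$. The total failure probability is at most $2e^{-2h}\le e^{-h}$. If $v$ lies in one of the sets, every point of that set has norm at most $\|v\|+2\delta$. The bound follows. ∎

### 5.4 Proof of the Main Theorem

*Proof of Theorem 1.* Put $h=c\varepsilon^2m$, with $c$ small enough that the factor $C\sqrt{h/m}$ in Lemma 4 is at most $\varepsilon/4$. If the constant in the hypothesis on $m$ is large enough, then $h\ge M$. The event of Lemma 4 implies the stated S-REC.

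Let $\bar x\in S$ be nearest to $x$. By (2),

$$\|A(\hat x-x)\|\le\|A\bar x-y\|+\xi+\|\eta\|\le\|A(\bar x-x)\|+2\|\eta\|+\xi .$$

Apply Lemma 4 to $\hat x-x$ and to $\bar x-x$:

$$(1-\varepsilon/4)\|\hat x-x\|\le(1+\varepsilon/4)\|\bar x-x\|+\varepsilon\delta/2+2\|\eta\|+\xi .$$

Dividing by $1-\varepsilon/4\ge3/4$ gives (3). ∎

For Remark 3, replace Lemma 3 by parts (a)–(c) of Lemma 2, which do not use the order of the widths. For $h\ge W^2\ge K^2$, the deviations then contribute at most $8\sum_j\varphi_{p_j}(\sqrt hK_j)\le8\sqrt h\,W\le8h$ to $\Gamma$. The rest of the proof is unchanged.

### 5.5 Filling a Cube from an $\ell_1$ Ball

**Lemma 5.** For integers $1\le t\le p$, there is a 1-Lipschitz map $F:\mathbb R^p\to\mathbb R^t$ with

$$F(B_1^p(1))\supseteq B_2^t\Big(c\min\Big\{1,\sqrt{\log(ep/t)/t}\Big\}\Big).$$

*Proof.* Put $\lambda=\log(ep/t)$. If $\lambda\le9$, a coordinate projection works, because $B_1^t(1)\supseteq B_2^t(t^{-1/2})$.

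Suppose that $\lambda>9$. Put $s=\lceil9t/\lambda\rceil\le t$ and $q=\lfloor p/s\rfloor\ge e^{\lambda-2}$. A Hamming ball of radius $s/2$ in $\{1,\dots,q\}^s$ has at most $2^sq^{s/2}$ words. Greedy selection therefore gives a code of minimum distance at least $s/2$ and size at least

$$(q/4)^{s/2}\ge e^{s\lambda/4}\ge9^t .$$

Represent a word by a vector with $s$ blocks of length $q$, placing one entry $s^{-1/2}$ in each block at the position given by the corresponding letter. These vectors of $\mathbb R^p$ have Euclidean norm $1$, $\ell_1$ norm $\sqrt s$, and pairwise distances at least $1$.

Let $Y\subset B_2^t(1)$ be a $1/4$-net of size at most $9^t$. Assign a distinct code vector $z(y)$ to each $y\in Y$. For every sequence $y_0,y_1,\ldots$ in $Y$, set

$$F_0\Big(\sum_{i\ge0}4^{-i}z(y_i)\Big)=\sum_{i\ge0}4^{-i}y_i .$$

Suppose two sequences first differ at index $i$. The two arguments are then at distance at least $4^{-i}(1-2/3)$, and the two values are at distance at most $4^{-i}\cdot8/3$. Hence $F_0$ is well defined and 8-Lipschitz. Its domain lies in $B_1^p(\beta)$, where $\beta=4\sqrt s/3$.

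The image of $F_0$ contains $B_2^t(1)$. Indeed, given $v_0$ in that ball, choose $y_i\in Y$ within $1/4$ of $v_i$ and put $v_{i+1}=4(v_i-y_i)$. All the $v_i$ stay in the ball, and $v_0=\sum_i4^{-i}y_i$.

Extend $F_0$ by (F5) and put $F(v)=F_0(\beta v)/(8\beta)$. This map is 1-Lipschitz, and $F(B_1^p(1))$ contains the ball of radius $3/(32\sqrt s)$. Finally, $s\le10\max\{1,t/\lambda\}$. ∎

**Lemma 6.** There is an absolute constant $c_1>0$ with the following property. Let $P\ge16$ be even, let $v\ge\sqrt{\log(e+P)}$, and let $t$ be an integer with $1\le t\le\min\{\varphi_P(v),P/4\}$. Then some 1-Lipschitz image of $B_1^{P/2}(v)$ in $\mathbb R^t$ contains $[-c_1,c_1]^t$.

*Proof.* Put $\ell=\ell_P(v)$, so that $t\le v\sqrt\ell\le v^2$. Since $P/t\ge4$,

$$e^\ell\le e+\sqrt\ell\,P/t\le2\sqrt\ell\,P/t .$$

Hence $\log(P/t)\ge\ell-\log(2\sqrt\ell)\ge\ell/4$, where the last step uses $\ell\ge1$. Rescaling Lemma 5, with $p=P/2$, gives a ball of radius at least

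$$c\min\Big\{v,\ \frac{v\sqrt\ell}{2\sqrt t}\Big\}\ge\frac c2\sqrt t .$$

This ball contains $[-c/2,c/2]^t$. ∎

### 5.6 Building a Box Through the Network

Fix deviation radii $\mathbf u$ and write $a_i=a_i(\mathbf u)$. Call class $i$ *active* if $i\ge4$ and $a_i\ge4(i+1)$. The inactive classes with $i\ge4$ have $\sum a_i\le4\Lambda$.

**Lemma 7.** There is a normalized generator with hidden widths $p_1,\dots,p_d$, and a suitable output dimension, whose extended range with radii $\mathbf u$ contains $c_1Q$, where

$$Q=\prod_{i\text{ active}}[-b_i,b_i]^{N_i},\qquad b_i=\max\{1,2^{-i}a_i\},\qquad N_i\ge\frac{\min\{a_i,2^i\}}{24}.$$

*Proof.* **Step 1: pooling the layers.** Fix an active class $i$. Put

$$P=2^i,\qquad\theta=\sqrt{\log(e+P)},\qquad a'=\min\{a_i,P\},\qquad v_j=u_j/b_i\quad(j\in\mathcal J_i).$$

Since the class is active, $a'\ge4\theta^2$. By (4) and the inequality $\varphi_{p_j}\le2\varphi_P$,

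$$\sum_{j\in\mathcal J_i}\varphi_P(v_j)\ge\frac{a_i}{2b_i}=\frac{a'}2 .$$

Scan the layers of the class in order. Close the current group $J$ as soon as $v_J=\sum_{j\in J}v_j$ reaches $\theta$, and then start a new group. Discard the final group if it is unfinished. Because $\varphi_P(v)\le\theta v$, the discarded layers contribute at most $\theta^2\le a'/4$ to the sum above.

In a closed group, the layers before the last one likewise contribute at most $\theta^2$. Moreover,

$$\ell_P(\theta)\ge\theta^2-\log(1+\theta)\ge\theta^2/4,$$

so $\varphi_P(v_J)\ge\varphi_P(\theta)\ge\theta^2/2\ge1$. It follows that $\sum_{j\in J}\varphi_P(v_j)\le3\varphi_P(v_J)$. Summing over the closed groups,

$$\sum_J\lfloor\varphi_P(v_J)\rfloor\ge\frac12\cdot\frac13\cdot\frac{a'}4=\frac{a'}{24}.$$

Choose integers $0\le t_J\le\varphi_P(v_J)$ whose sum $N_i$ lies between $a'/24$ and $P/4$, and discard the groups with $t_J=0$. Put $u_J=\sum_{j\in J}u_j$. Lemma 6, rescaled by $b_i$, gives 1-Lipschitz maps $F_J$ with

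$$F_J\big(B_1^{P/2}(u_J)\big)\supseteq[-c_1b_i,c_1b_i]^{t_J}.\tag{7}$$

Assign to each group its own *slot* of $t_J$ coordinates among $P/4+1,\dots,P/2$. These ranges are disjoint for different classes.

**Step 2: the layers.** In a layer of class $i\ge1$, call the first $2^{i-1}$ coordinates the *register* and the next $2^{i-1}$ the *workspace*. In class $0$ both are empty. Set $G_1=0$, and define the map leaving layer $j$ as follows.

- If $j$ and $j+1$ belong to the same group, copy the register and the workspace.
- If $j$ is the last layer of a group $J$, copy the register, but overwrite the slot of $J$ with $F_J(\text{workspace})$.
- If $j$ belongs to no group, copy the register.

All other output coordinates are zero. For $j=d$, keep only the coordinates that lie in slots. Each of these maps applies 1-Lipschitz maps to disjoint blocks of input coordinates and writes the results to disjoint blocks of output coordinates. It is therefore 1-Lipschitz.

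**Step 3: the range.** For each group choose any $z_J\in B_1^{P/2}(u_J)$. At layer $j\in J$, add the deviation $(u_j/u_J)z_J$ to the workspace. Its $\ell_1$ norm is at most $u_j$. Use no deviation at the other layers.

The workspace is zero on entry to $J$, so it equals $z_J$ at the end of $J$. The value $F_J(z_J)$ is then written to its slot and is never changed again. The choices $z_J$ for different groups are independent, so (7) proves the lemma. ∎

### 5.7 Proofs of the Lower Bounds

**Lemma 8.** Let $1\le m\le n/2$ and $r>0$, and view $\mathbb R^{2m}$ as a coordinate subspace of $\mathbb R^n$. For every scheme with $m$ measurements, some $x\in B_2^{2m}(r)$ satisfies $\mathbb P(\|x-\hat x\|>r/60)\ge3/4$.

*Proof.* Draw $X\sim\mathcal N(0,\sigma^2I_{2m})$ with $\sigma=r/(3\sqrt{2m})$. By Markov's inequality, $\mathbb P(\|X\|>r)\le1/9$.

Fix the randomness of the scheme. Each measurement vector is then determined by the preceding answers. By induction on the number of measurements, the law of $X$ given all the answers is Gaussian, with covariance $\sigma^2$ times an orthogonal projection of rank at least $m$.

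Project onto an $m$-dimensional subspace of the range of that projection. The conditional density there is at most $(2\pi\sigma^2)^{-m/2}$. Since $\operatorname{vol}B_2^m(1)\le(2\pi e/m)^{m/2}$,

$$\mathbb P(\|X-\hat x\|\le r/60)\le\Big(\frac{\sqrt e\,r}{60\,\sigma\sqrt m}\Big)^m=\Big(\frac{\sqrt{2e}}{20}\Big)^m\le\frac18 .$$

So with probability greater than $3/4$, the point $X$ lies in the ball and the error exceeds $r/60$. Averaging over $X$ gives the required $x$. ∎

*Proof of Theorem 2.* We first find a generator, admissible except for its output dimension, whose extended range contains $e^{c'M}$ points that are $240\delta$-separated. Here $c'>0$ is absolute.

Let $\sigma\in(0,1)$ be a small absolute constant, fixed in Case 3, and put $h=\sigma^2D$. The constant in the hypothesis $M\ge C(k+\Lambda)$ is chosen after $\sigma$. In particular, we may assume that $h\ge\max\{\Lambda,12\}$ whenever $D\ge M/2$.

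*Case 1: $D<M/2$.* Then $k\log(e+R/\delta)>M/2$, so $R/\delta$ exceeds a large constant. Let each normalized layer copy the first $k$ coordinates. In the original scale, the range contains $B_2^k(R)$. By (F1), it has at least $(R/(240\delta))^k\ge e^{M/4}$ separated points.

*Case 2: $D\ge M/2$ and $K\ge e^h$.* Let each normalized layer copy the first coordinate. The deviations add up, so in the original scale the range contains $[-K\delta,K\delta]$. This interval has at least $K/240\ge e^{h/2}$ separated points.

*Case 3: $D\ge M/2$ and $K<e^h$.* Apply Lemma 7 with $\mathbf u=\sqrt h\,\mathbf K$. By (5), $\Phi(\mathbf u)\ge h/\sigma$.

For $p\le15$ we have $\varphi_p(u)\le2u$. The classes $i\le3$ therefore contribute at most $15\log(1+2\sqrt hK)\le45h$ to $\Phi(\mathbf u)$. The other inactive classes contribute at most $4\Lambda\le4h$. For an active class, checking the cases $a_i\le2^i$ and $a_i>2^i$ gives

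$$N_i\log(2b_i)\ge\frac{2^i}{48}\log(1+2^{-i}a_i).$$

Consequently $\log\operatorname{vol}(Q)\ge(1/\sigma-49)h/48$.

In every dimension, a ball of radius $t$ has volume at most $e^{\pi t^2}$, because $\int e^{-\pi\|v\|^2}dv=1$. Take $t=240\sqrt h/c_1$. The balls of radius $t$ around a maximal $t$-separated subset of $Q$ cover $Q$. That subset thus has at least

$$\operatorname{vol}(Q)\,e^{-\pi t^2}\ge e^h$$

points, provided $\sigma$ is small enough. In the original scale, the range contains $(c_1\delta/\sqrt h)Q$, and these points become $240\delta$-separated.

In Cases 2 and 3 we have $h\ge\sigma^2M/2$, so all three cases give $e^{c'M}$ separated points.

Now let $Y\subset B_2^{2m}(120\delta)$ be a $(\delta/\alpha)$-net. If the constant $c$ in the theorem is small enough, (F1) lets us take

$$|Y|\le(1+240\alpha)^{2m}\le(2\alpha)^{16m}\le e^{c'M}.$$

Map the separated points onto $Y$ in any way. This map is 1-Lipschitz, since $Y$ has diameter at most $240\delta$. Extend it by (F5), embed $\mathbb R^{2m}$ in $\mathbb R^n$, and compose with the last layer. The resulting generator is admissible, and its extended range $S$ contains $Y$.

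Every $x\in B_2^{2m}(120\delta)$ now satisfies $\alpha\operatorname{dist}(x,S)+\delta\le2\delta$. Lemma 8 with $r=120\delta$ completes the proof. ∎

*Proof of Theorem 3.* Let $c$ be the constant in the statement, and apply Lemma 7 with $\mathbf u=\sqrt m\,\mathbf K$. By (5),

$$\sum_ia_i\ge\Phi(\mathbf u)\ge\sqrt{mD}\ge m/\sqrt c .$$

Every nonempty class has $2^i>p_1/2\ge m/(2c)$, and hence $i\ge4$ when $c$ is small. The inactive classes have $\sum a_i\le4\Lambda\le4m$. So the dimension $N=\sum_iN_i$ of $Q$ satisfies

$$N\ge\frac m{24}\min\Big\{\frac1{\sqrt c}-4,\ \frac1{2c}\Big\}.$$

In the original scale, the extended range contains $(c_1\delta/\sqrt m)[-1,1]^N$. By (F6), an orthogonal projection of this cube contains a ball of dimension $\lfloor N/2\rfloor$ and radius $c_2\delta\sqrt{N/m}$, where $c_2>0$ is absolute. For small $c$, the dimension is at least $2m$, the radius is at least $60\delta$, and $2m\le n$.

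Project further onto $2m$ dimensions, embed these in $\mathbb R^n$, and absorb all these maps into the last layer. The generator is admissible and $S\supseteq B_2^{2m}(60\delta)$. Apply Lemma 8. ∎

### 5.8 Proof of Lemma 1

Since $W\ge K$,

$$\Phi(W\mathbf K)\le\sum_j\varphi_{p_j}(WK_j)\le W\sum_jK_j\sqrt{\ell_{p_j}(KK_j)}=W^2 .$$

The function $\Phi(s\mathbf K)/s^2$ is strictly decreasing, so $D\le W^2$.

For the lower bound, suppose that $D\le p_1/2$. Put $s=\sqrt D$ and $a_i=a_i(s\mathbf K)$. Each nonempty class has $2^i>D$, so $\log(1+2^{-i}a_i)\le1$. Therefore $a_i\le2\cdot2^i\log(1+2^{-i}a_i)$. Summing over the classes and dividing by $s$ gives

$$K\le\sum_jK_j\sqrt{\ell_{p_j}(sK_j)}\le2s .$$

Put $t=2s/K\ge1$. By (4),

$$\ell_{p_j}(KK_j)\le\ell_{p_j}(2sK_j)+\log t\le\ell_{p_j}(sK_j)+t^2 .$$

Hence $W\le2s+Kt=4s$, which is $D\ge W^2/16$.

Now let $d=1$. If $1\le K\le\sqrt p$, then $W^2\asymp K^2\log(ep/K^2)\le p$, and the first part gives $D\asymp W^2$.

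If $K\ge\sqrt p$, the first part gives $D\ge p/16$. Then $\sqrt DK\ge p/4$, so $\varphi_p(\sqrt DK)\asymp\sqrt DK$. Put $z=D/p\ge1/16$ and $\kappa=K/\sqrt p\ge1$. The equation defining $D$ gives $z\asymp\log(1+\kappa\sqrt z)$. The right side lies between $\log(1+\kappa/4)$ and $\log\kappa+\sqrt z$. Hence $z\asymp\log(e\kappa^2)$. ∎
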